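\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\Nt}{{N_t}}
\newcommand{\lf}{\ell_f}
\newcommand{\lVM}{\ell_{f,\Nt}^{\mathrm{VM}}}
\newcommand{\lTF}{\ell_{f,\Nt}^{\mathrm{TF}}}
\newtcolorbox{emphbox}{breakable,colback=black!5!white,colframe=white,boxrule=0pt,arc=4pt}

\title{Second-order accuracy of velocity matching\\ by one integration by parts}
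\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A velocity field can be learned from sampled trajectories by fitting it to the slopes of the chords that join consecutive samples. Farenga and Manzoni proved that this \emph{Velocity Matching} (VM) loss differs from the true velocity loss by $O(\dt^2)$, uniformly over fields with a given $W^{1,\infty}$ bound, although the slopes are only first-order accurate in the sampling step $\dt$. We give a shorter proof. We factor the difference of the two losses and integrate by parts, which leaves only the distance between the trajectory and its chords to be estimated. No bias-variance decomposition or variance estimate is needed. The resulting bound holds for every step size, has a smaller constant, and has no $\dt^4$ term. A uniform circular motion shows that the constant is optimal under the bounds that the proof uses.
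\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Neural ordinary differential equations \citep{chen18} are usually trained by simulating a candidate velocity field $\hat f$ and comparing the result with observed trajectories. Simulation could be avoided by measuring the squared distance between $\hat f$ and the true field $f$ along those trajectories, but the data contain only states at discrete times. \emph{Velocity Matching} (VM), introduced by \citet{farenga26}, evaluates this loss on the piecewise-linear interpolant of the states instead.

The main theorem on VM \citep[Theorem~4.4]{farenga26} measures the error of this substitution. If $f$ and $\hat f$ have $W^{1,\infty}$-norm at most $M$ on a convex neighborhood of the trajectories, then the VM loss $\lVM$ and the true velocity loss $\lf$, both defined in Section~\ref{sec:objectives}, satisfy
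\begin{equation}
|\lVM(\hat f;x_0)-\lf(\hat f;x_0)|\le \Big(4M^3(1+M)+\tfrac13M^2(1+M)^2\Big)\dt^2+M^4(1+M)^2\dt^4
\label{eq:original}
\end{equation}
for every admissible initial condition $x_0$. Their bound on the trajectory error in terms of the VM loss, and their consistency result for its minimizer, both rest on \eqref{eq:original}.

The exponent two needs an explanation. The interpolant has a position error of order $\dt^2$ but a velocity error of order $\dt$, so a pointwise comparison of the integrands gives only first order. However, the velocity error is the derivative of the position error, and the position error vanishes at the observation times. One integration by parts therefore trades the first error for the second.

\subsection{Main contributions and organization}

Section~\ref{sec:objectives} defines the losses and states the hypotheses. The results are the following.
\begin{itemize}
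\item Section~\ref{sec:order} states Theorem~\ref{thm:main}, which implies \eqref{eq:original} for all $M$ and $\dt$. Its proof consists of one identity and one interpolation bound, both derived in full.
\item Section~\ref{sec:optimality} shows that the constant in Theorem~\ref{thm:main} cannot be lowered, and that the same identity gives the first-order estimate for teacher forcing. Neither result is needed for Theorem~\ref{thm:main}.
\end{itemize}
Section~\ref{sec:conclusions} concludes, and Appendix~\ref{app:proofs} contains the proofs. The neural network approximation theorems of \citet[Section~3.3]{farenga26} are independent of \eqref{eq:original} and are not considered here.

\subsection{Related work}

\paragraph{Velocity matching and interpolation-based training.}
The only earlier proof of \eqref{eq:original} known to us is that of \citet[Appendix~C.3]{farenga26}. It writes each loss as an expectation over a random time offset and splits each into a squared bias and a variance. The biases are compared through a further splitting and a chord estimate, and the variances are bounded through an inequality for Lipschitz functions of the offset. We share two elementary ingredients with that proof: the Lipschitz constant $M(1+M)$ of a field along a path, and a second-order bound on the position error. Related objectives based on splines appear in \citet{hou26} and \citet{rathod26}, and \citet{janvier26} connect such objectives to Jacobian regularization.

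\paragraph{Two-stage estimation.}
Fitting a differential equation to a curve reconstructed from data goes back at least to \citet{varah82}. Integration by parts is an established tool in this setting. \citet[Proposition~3.1]{brunel08} applies it to the linearized optimality condition of a two-stage estimator, to remove the derivative of the reconstructed curve. There the boundary terms are eliminated by a weight that vanishes at the ends of the time interval. See \citet{gugushvili12} for a related analysis with kernel smoothers.

\paragraph{Action functionals and variational integrators.}
Both losses are values of the action with Lagrangian $|\dot y-\hat f(t,y)|^2$. Up to normalization, this is the Freidlin--Wentzell action, whose piecewise-linear discretization is studied by \citet{wan17}. Our computation is a version of the classical first variation of an action with fixed endpoints. The closest argument we know is that of \citet[proof of Theorem~4 and Section~6.2]{ober21}, who compare the action of a smooth curve with that of its interpolant by a Taylor expansion followed by integration by parts. In our setting the Lagrangian is only Lipschitz in $y$, and explicit constants are required. Since it is a square, an exact factorization can replace the Taylor expansion, and no remainder arises.

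\subsection{Notation}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and a dot for a time derivative. Lipschitz functions of time are absolutely continuous, so they can be integrated by parts, with derivatives taken almost everywhere. The symbols for the losses follow \citet{farenga26}.

\section{Velocity matching}
\label{sec:vm}

\subsection{Theoretical and empirical objectives}
\label{sec:objectives}

Fix $T>0$ and a set $\X_0\subset\R^n$ of initial conditions. For $x_0\in\X_0$, let $x(t)=x(t,x_0)$ solve
\begin{equation*}
\dot x(t)=f(t,x(t)),\qquad x(0)=x_0,\qquad t\in[0,T].
\end{equation*}
The solution is observed at the times $t_k=k\dt$, $k=0,\dots,\Nt$, where $\dt=T/\Nt$. On $I_k:=[t_k,t_{k+1}]$, its piecewise-linear interpolant is
\begin{equation*}
\tilde x(t):=x(t_k)+(t-t_k)v_k,\qquad v_k:=\frac{x(t_{k+1})-x(t_k)}{\dt}.
\end{equation*}
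The velocity loss and the VM loss of a field $\hat f$ are
\begin{align}
\lf(\hat f;x_0)&:=\frac1T\int_0^T|\dot x(t)-\hat f(t,x(t))|^2\,dt,\label{eq:lf}\\
\lVM(\hat f;x_0)&:=\frac1{\Nt}\sum_{k=0}^{\Nt-1}\E_\tau\big|v_k-\hat f(t_k+\tau,\tilde x(t_k+\tau))\big|^2
=\frac1T\sum_{k=0}^{\Nt-1}\int_{I_k}|v_k-\hat f(t,\tilde x(t))|^2\,dt,\label{eq:lvm}
\end{align}
where $\tau$ is uniform on $[0,\dt]$. We use only the integral form of \eqref{eq:lvm}.

\begin{assumption}
\label{ass:regularity}
The trajectories starting in $\X_0$ remain in a convex set $K\subseteq\R^n$ on $[0,T]$. For some $M>0$, both fields $\varphi\in\{f,\hat f\}$ satisfy
\begin{equation}
|\varphi(t,y)|\le M,\qquad |\varphi(t,y)-\varphi(s,z)|\le M\big(|t-s|+|y-z|\big)
\label{eq:bounds}
\end{equation}
for all $s,t\in[0,T]$ and $y,z\in K$.
\end{assumption}

This covers the setting of \eqref{eq:original}. In \citet[Assumption~3]{farenga26}, $K$ is a closed $\delta$-neighborhood of the convex hull of the trajectories, and $\|\varphi\|_{W^{1,\infty}([0,T]\times K)}\le M$, where the norm is the sum of the $L^\infty$-norms of $\varphi$ and its first derivatives. In particular, $|\varphi|$, $|\partial_t\varphi|$ and the operator norm of $\partial_x\varphi$ are each at most $M$. Since $[0,T]\times K$ is convex, \eqref{eq:bounds} follows.

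\subsection{Discretization bias and order of convergence}
\label{sec:order}

\begin{emphbox}
\begin{restatable}[Second-order accuracy of VM]{theorem}{mainthm}
\label{thm:main}
Let Assumption~\ref{ass:regularity} hold. Then, for all $x_0\in\X_0$ and $\Nt\ge1$,
\begin{equation*}
|\lVM(\hat f;x_0)-\lf(\hat f;x_0)|\le C_M\dt^2,\qquad C_M:=\tfrac13M^3(1+M)+\tfrac14M^2(1+M)^2.
\end{equation*}
\end{restatable}
\end{emphbox}

Appendix~\ref{app:main} contains the proof. Since $\frac13<4$ and $\frac14<\frac13$, the theorem implies \eqref{eq:original} with its stated constants.

The proof writes the difference of the two squared residuals as the inner product of their difference and their sum. The difference is the derivative of the position error $e=\tilde x-x$, up to a term of size at most $M|e|$. The sum is bounded and Lipschitz on each sampling interval. After the derivative is moved onto the sum, the whole integrand is bounded by a multiple of $|e|$.

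\begin{remark}[Loss control and consistency]
The two corollaries in \citet[Section~4.3]{farenga26}, on the trajectory loss and on the VM minimizer, use \eqref{eq:original} but nothing from its proof. Under their original hypotheses, both therefore hold with $C_M\dt^2$ in place of the right-hand side of \eqref{eq:original}.
\end{remark}

\begin{remark}[Irregular sampling]
The proof treats one interval at a time. On a partition of $[0,T]$ with arbitrary steps $h_k$, and with the VM loss defined by the integral form of \eqref{eq:lvm}, it gives the bound $C_MT^{-1}\sum_kh_k^3\le C_M\max_kh_k^2$.
\end{remark}

\subsection{Optimality and comparison with teacher forcing}
\label{sec:optimality}

The inequalities in the proof of Theorem~\ref{thm:main} can all be asymptotic equalities at once. This happens for a suitable uniform circular motion with $\hat f=-f$.

\begin{emphbox}
\begin{restatable}[Optimality of the constant]{proposition}{sharpprop}
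\label{prop:sharp}
For all $M,T>0$, there are fields $f,\hat f$ satisfying Assumption~\ref{ass:regularity} with $K=\R^2$, and an initial condition $x_0$, such that
\begin{equation*}
\lim_{\Nt\to\infty}\frac{\lf(\hat f;x_0)-\lVM(\hat f;x_0)}{\dt^2}=C_M.
\end{equation*}
\end{restatable}
\end{emphbox}

The example is given in Appendix~\ref{app:further}. We do not claim that $C_M$ is optimal for the smaller class in which the sum of the norms is at most $M$. However, the example with parameter $M/4$ belongs to that class, so the order two is optimal there as well.

Teacher forcing (TF) with an explicit Euler step has the same targets $v_k$ as VM, but evaluates $\hat f$ only at the observations. In velocity units, its loss is
\begin{equation*}
\lTF(\hat f;x_0):=\frac1{\Nt}\sum_{k=0}^{\Nt-1}|v_k-\hat f(t_k,x(t_k))|^2.
\end{equation*}

\begin{emphbox}
\begin{restatable}[First-order accuracy of TF]{proposition}{tfprop}
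\label{prop:tf}
Let Assumption~\ref{ass:regularity} hold. Then, for all $x_0\in\X_0$ and $\Nt\ge1$,
\begin{equation*}
|\lTF(\hat f;x_0)-\lf(\hat f;x_0)|\le 2M^2(1+M)\dt+\tfrac16M^2(1+M)^2\dt^2.
\end{equation*}
\end{restatable}
\end{emphbox}

This recovers \citet[Theorem~C.2]{farenga26} with smaller constants. The proof, also in Appendix~\ref{app:further}, shows where the order is lost. The target $v_k$ contributes $O(\dt^2)$ for both losses, and the first-order term comes only from freezing the point at which $\hat f$ is evaluated.

\section{Conclusions}
\label{sec:conclusions}

The gap between the VM loss and the velocity loss is controlled by the mean distance between the trajectory and its interpolant. One integration by parts shows this, and the second-order estimate of \citet{farenga26} follows with the best constant under Assumption~\ref{ass:regularity}. As in the original theorem, the observations are exact. With noisy data, the position error would not vanish at the observation times, and the boundary terms would have to be estimated.

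\begin{thebibliography}{10}

\bibitem[Brunel(2008)]{brunel08}
N.~J-B. Brunel. Parameter estimation of ODE's via nonparametric estimators. \emph{Electronic Journal of Statistics}, 2:1242--1267, 2008.

\bibitem[Chen et~al.(2018)]{chen18}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Farenga and Manzoni(2026)]{farenga26}
N.~Farenga and A.~Manzoni. Learning to evolve by matching velocities. arXiv:2611.00448, 2026.

\bibitem[Gugushvili and Klaassen(2012)]{gugushvili12}
S.~Gugushvili and C.~A.~J. Klaassen. $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. \emph{Bernoulli}, 18(3):1061--1098, 2012.

\bibitem[Hou et~al.(2026)]{hou26}
X.~Hou, X.~Huang, and P.~Perdikaris. CFO: Learning continuous-time PDE dynamics via flow-matched neural operators. In \emph{International Conference on Learning Representations}, 2026.

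\bibitem[Janvier and Meunier(2026)]{janvier26}
M.~Janvier and E.~Meunier. Unrolled gradients in disguise: bridging interpolation-based and Jacobian regularization for stable neural dynamics. arXiv:2611.03461, 2026.

\bibitem[Ober-Bl\"obaum and Vermeeren(2021)]{ober21}
S.~Ober-Bl\"obaum and M.~Vermeeren. Superconvergence of Galerkin variational integrators. arXiv:2104.12221, 2021.

\bibitem[Rathod et~al.(2026)]{rathod26}
S.~S. Rathod, P.~Li\`o, and X.~Zhang. SplineFlow: Flow matching for dynamical systems with B-spline interpolants. arXiv:2601.23072, 2026.

\bibitem[Varah(1982)]{varah82}
J.~M. Varah. A spline least squares method for numerical parameter estimation in differential equations. \emph{SIAM Journal on Scientific and Statistical Computing}, 3(1):28--46, 1982.

\bibitem[Wan et~al.(2017)]{wan17}
X.~Wan, H.~Yu, and J.~Zhai. Convergence analysis of a finite element approximation of minimum action methods. arXiv:1710.03471, 2017.

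\end{thebibliography}

\appendix
\section{Proofs of Section \ref{sec:vm}}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\mainthm*

\begin{proof}
Set $M_1:=M(1+M)$ and work on one interval $I_k$. The paths $x$ and $\tilde x$ lie in the convex set $K$. Both are $M$-Lipschitz, because $|\dot x|\le M$ and hence $|v_k|\le M$. By \eqref{eq:bounds}, the three functions
\begin{equation*}
\dot x(t)=f(t,x(t)),\qquad g(t):=\hat f(t,x(t)),\qquad \tilde g(t):=\hat f(t,\tilde x(t))
\end{equation*}
are bounded by $M$ and are $M_1$-Lipschitz. The sum of the residuals, $w:=(v_k-\tilde g)+(\dot x-g)$, is thus Lipschitz on $I_k$, with $|w|\le4M$ and $|\dot w|\le3M_1$.
\begin{enumerate}
\item \textit{Integration by parts.} The error $e:=\tilde x-x$ vanishes at both ends of $I_k$, and $\dot e=v_k-\dot x$. Using $|a|^2-|b|^2=\langle a-b,a+b\rangle$, we obtain
\begin{equation}
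\int_{I_k}\big(|v_k-\tilde g|^2-|\dot x-g|^2\big)\,dt
=\int_{I_k}\langle\dot e-(\tilde g-g),w\rangle\,dt
=-\int_{I_k}\big(\langle e,\dot w\rangle+\langle\tilde g-g,w\rangle\big)\,dt.
\label{eq:identity}
\end{equation}
Since $|\tilde g-g|\le M|e|$, the absolute value of \eqref{eq:identity} is at most $(3M_1+4M^2)\int_{I_k}|e|\,dt$.

\item \textit{Position error.} For $0\le\tau\le\dt$, the Lipschitz bound on $\dot x$ gives the classical interpolation estimate
\begin{equation}
|e(t_k+\tau)|=\left|\tau\int_0^1\big(\dot x(t_k+\theta\dt)-\dot x(t_k+\theta\tau)\big)\,d\theta\right|\le\frac{M_1}{2}\,\tau(\dt-\tau).
\label{eq:position}
\end{equation}
Hence $\int_{I_k}|e|\,dt\le M_1\dt^3/12$.
\end{enumerate}
Summing over $k$ and dividing by $T=\Nt\dt$ bounds the difference of the losses by $\frac1{12}(3M_1+4M^2)M_1\dt^2$, which equals $C_M\dt^2$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:sharp} and \ref{prop:tf}}
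\label{app:further}

We keep the notation of Appendix~\ref{app:main}.

\sharpprop*

\begin{proof}
We construct the fields and then evaluate \eqref{eq:identity} to leading order.
\begin{enumerate}
\item \textit{Construction.} Identify $\R^2$ with $\C$. Set $\omega:=1+M$, $R:=M/\omega$ and $c(t):=R\exp(\ii\omega t)$. Let $P$ be the nearest-point projection onto the closed disc of radius $R$ centered at the origin, and define
\begin{equation*}
f(t,y):=\ii\big(c(t)+MP(y)\big),\qquad \hat f:=-f.
\end{equation*}
These fields satisfy \eqref{eq:bounds}, because $|f|\le(1+M)R=M$, $|\dot c|=M$, and $P$ is $1$-Lipschitz. Since $f(t,c(t))=\ii\omega c(t)=\dot c(t)$, the trajectory from $x_0=R$ is $x=c$. It satisfies $|\dot x|=M$, $\ddot x=\ii\omega\dot x$ and $|\ddot x|=M_1$.

\item \textit{Leading term.} The chords lie in the disc, so $g=-\dot x$, $\tilde g-g=-\ii Me$ and $w=v_k+3\dot x+\ii Me$. On $I_k$, put $q(t):=\frac12(t-t_k)(t_{k+1}-t)$. Taylor's formula gives $\dot e=O(\dt)$ and $e=q\ddot x+O(\dt^3)$, uniformly in $k$ and $t\in I_k$. Therefore
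\begin{equation*}
w=4\dot x+O(\dt),\qquad \dot w=3\ddot x+\ii M\dot e=3\ddot x+O(\dt),\qquad \tilde g-g=M_1q\dot x+O(\dt^3),
\end{equation*}
and so
\begin{equation*}
\langle e,\dot w\rangle+\langle\tilde g-g,w\rangle=(3M_1^2+4M^2M_1)\,q+O(\dt^3)=12\,C_M\,q+O(\dt^3).
\end{equation*}
\end{enumerate}
Since $\int_{I_k}q\,dt=\dt^3/12$, summing \eqref{eq:identity} over $k$ and dividing by $T$ gives $\lVM(\hat f;x_0)-\lf(\hat f;x_0)=-C_M\dt^2+O(\dt^3)$.
\end{proof}

\tfprop*

\begin{proof}
Identity \eqref{eq:identity} holds for any Lipschitz function $\tilde g$ on $I_k$, with $w$ defined accordingly. Take the constant $\tilde g:=g(t_k)$. Then $|w|\le4M$, $|\dot w|\le2M_1$ and $|\tilde g-g(t)|\le M_1(t-t_k)$. By \eqref{eq:position}, the absolute value of \eqref{eq:identity} is at most
\begin{equation*}
2M_1\cdot\frac{M_1\dt^3}{12}+4M\cdot\frac{M_1\dt^2}{2}.
\end{equation*}
Summing over $k$ and dividing by $T$ gives the claim.
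\end{proof}

\end{document}
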